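\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\No}{No}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\newcommand{\T}{^{\rm T}}

\begin{document}
\title{Kullback--Leibler Support of the Multi-scale Orthogonal Prior\\ without using a Prior Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Duan constructed a prior on multi-scale orthogonal matrices by whitening a random matrix with two values in each column. Their main statistical result places the true density in the Kullback--Leibler support of this prior. In this article, we give a two-paragraph proof, based on Fatou's lemma and the order in which the prior is drawn. It needs no formula for a prior density and no estimate of prior mass. It also weakens both conditions on the likelihood, and determines exactly which Kullback--Leibler neighborhoods have positive probability. An example shows that a restriction on the true matrix, implicit in the original proof, cannot be omitted.
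\end{abstract}
{\bf keywords: }Cholesky Whitening, Kullback--Leibler Support, Multi-scale Factor Model, Stiefel Manifold.

\section{Introduction}

A multi-scale factor model describes matrix-valued data through factors that are constant on finer and finer groups of rows. \citet{xu2020} showed how to generate such factors without a tree. One draws two values for each column of a matrix $X$, draws binary labels to decide which entry receives which value, and whitens $X$ into a matrix $Q$ with orthonormal columns. Their Theorem~1 records the partition structure of $Q$. Their Theorem~2, our main subject, says that the resulting prior charges every Kullback--Leibler neighborhood of the true density. This is the condition of \citet{schwartz1965} for weak posterior consistency.

The difficulty is that this prior is awkward to compute with. Since $X$ is conditioned to have full rank, the labels depend on the values, through both a rank indicator and an intractable normalizing constant. Two questions arise: (i) can the support be found without computing with the prior at all? (ii) for which true matrices does the conclusion hold?

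To our knowledge, the only earlier proof is that of \citet{xu2020}. It passes from the Kullback--Leibler neighborhood to a ball of matrices $Q$, then to a ball of matrices $X$, and then to a ball of values; it finally writes out a joint density and bounds the mass below by a Gaussian integral. That density leaves out the rank indicator and the normalizing constant, so a further step is needed to restore them. In a general setting, it is well known that a prior of full support has the Kullback--Leibler property when the divergence is continuous; see, for example, \citet[Lemma~3.7]{kleijn2018}. The present prior, however, does not in general have full support on the Stiefel manifold. Related constructions of orthogonal matrices from latent ones appear in \citet{jauch2019} and \citet{jauch2025}.

We answer both questions by following the two stages of the draw. The values can fall in any non-empty open set, and once they have been drawn, any labels giving full rank can follow. Hence an open set of matrices has positive probability as soon as it contains one possible output, and Fatou's lemma shows that Kullback--Leibler neighborhoods are open. The idea of fixing the labels while the values vary is taken from \citet{xu2020}. Deriving semicontinuity from a one-sided envelope is a standard device, familiar from consistency proofs in the style of \citet{wald1949}. Our contribution is to show that these two ideas suffice with no calculation, and that they give an exact criterion.

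\section{Support of the Multi-scale Orthogonal Prior}

\subsection{Cholesky Whitening as a Recursion}

Fix $n\ge k$. Given labels $W\in\{0,1\}^{n\times k}$ and values $(\vec a,\vec b)\in\mathbb R^{2k}$, define $X=X(W,\vec a,\vec b)$ by
\[
x_{i,j}=a_j \text{ if } w_{i,j}=1,\qquad x_{i,j}=b_j \text{ if } w_{i,j}=0 .
\]
The first $j$ columns of $W$ divide the rows into the level-$j$ cells
\[
V_{(j)l}=\{i:(w_{i,1},\ldots,w_{i,j})=l\},\qquad l\in\{0,1\}^j .
\]
For any $X$ in the open set of $n\times k$ matrices of rank $k$, write $X\T X=LL\T$, where $L$ is lower triangular with positive diagonal. The Cholesky whitening transform of $X$ is $Q_X=XL^{-\rm T}$, which belongs to $\mathcal V^{k,n}=\{Q\in\mathbb R^{n\times k}:Q\T Q=I_k\}$.

It is classical that $Q_X$ is the Gram--Schmidt orthonormalization of $X$ \citep[Section~5.2]{golub2013}. This recursion gives both Theorem~1 of \citet{xu2020} and the continuity that we need later. All proofs are in the appendix.

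\begin{theorem}[Partition structure and continuity]\label{thm:partition}
If $X=X(W,\vec a,\vec b)$ has rank $k$, then the $j$th column of $Q_X$ is constant on each cell $V_{(j)l}$, and so takes at most $2^j$ values. Moreover, $X\mapsto Q_X$ is continuous on the set of all $n\times k$ matrices of rank $k$.
\end{theorem}

\subsection{The Prior as a Two-stage Draw}

The multi-scale orthogonal prior $\Pi$ of \citet{xu2020} is the distribution of $Q=Q_{X(W,\vec a,\vec b)}$ under
\begin{equation}\label{eq:prior}
\begin{aligned}
&a_j,b_j\sim\No(0,1),\quad p_j\sim\text{Beta}(1,1),\quad\text{all independent},\quad j=1,\ldots,k,\\
&\pr(W\mid\vec a,\vec b,\vec p)\ \propto\ \mathbb I\{\rank X(W,\vec a,\vec b)=k\}\prod_{i,j}p_j^{w_{i,j}}(1-p_j)^{1-w_{i,j}} .
\end{aligned}
\end{equation}
The second stage is well defined almost surely. Indeed, if the top block of $W$ is $I_k$, the top $k\times k$ minor of $X$ is a polynomial in $(\vec a,\vec b)$ that equals $1$ at $(\vec 1,\vec 0)$, so it vanishes only on a null set.

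We take this generative description as the definition of $\Pi$, as the original proof does. The density in equation~(2) of \citet{xu2020} is only formal: for $n\ge3$ the first column of $Q$ always has two equal entries, an event of Haar measure zero.

Every draw lies in the set
\[
\mathcal M=\{Q_X: X=X(W,\vec a,\vec b)\text{ for some }W,\vec a,\vec b,\text{ and }\rank X=k\}.
\]
Beyond this, we use just two properties, both read directly from \eqref{eq:prior}:
\begin{itemize}
\item[(P1)] $(\vec a,\vec b)$ falls in each non-empty open subset of $\mathbb R^{2k}$ with positive probability;
\item[(P2)] for almost every $(\vec a,\vec b,\vec p)$, each $W$ with $\rank X(W,\vec a,\vec b)=k$ has positive conditional probability.
\end{itemize}

\subsection{Kullback--Leibler Support}

Let $f_Q$, $Q\in\mathcal V^{k,n}$, be probability densities for an observation $A$ with respect to a measure $\lambda$. Fix a true matrix $Q_0\in\mathcal V^{k,n}$, and put
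\[
K(Q)=\int f_{Q_0}\log\frac{f_{Q_0}}{f_Q}\,\lambda(\mathrm dA),\qquad m(A)=\inf_{Q\in\mathcal V^{k,n}}f_Q(A).
\]
When $f_Q(A)$ is continuous in $Q$, the infimum may be taken over a countable dense set, so $m$ is measurable. We say that $f_{Q_0}$ is in the Kullback--Leibler support of $\Pi$ if $\Pi\{K<\epsilon\}>0$ for every $\epsilon>0$.

\begin{theorem}\label{thm:support}
Suppose that $f_Q(A)$ is continuous in $Q$ for each $A$, and that
\begin{equation}\label{eq:envelope}
\int f_{Q_0}\log\frac{f_{Q_0}}{m}\,\lambda(\mathrm dA)<\infty .
\end{equation}
Then, for each $\epsilon>0$,
\[
\Pi\{K<\epsilon\}>0\quad\text{if and only if}\quad K(Q)<\epsilon\text{ for some }Q\in\mathcal M .
\]
In particular, $f_{Q_0}$ is in the Kullback--Leibler support of $\Pi$ whenever $Q_0$ lies in $\mathcal M$ or in its closure.
\end{theorem}

This contains Theorem~2 of \citet{xu2020}. They assume uniform continuity in $Q$, together with
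\begin{equation}\label{eq:original}
\int f_{Q_0}\,\Big|\log\sup_Qf_Q-\log\inf_Qf_Q\Big|\,\lambda(\mathrm dA)<\infty,
\end{equation}
which implies \eqref{eq:envelope} because $m\le f_{Q_0}\le\sup_Qf_Q$. The condition $Q_0\in\mathcal M$ is not written in their statement, but their proof uses it when it takes $Q_0$ to be the transform of a matrix $X(W_0,\vec a_0,\vec b_0)$. Our equivalence places no restriction on $Q_0$, so it covers every case in which their hypotheses and conclusion hold.

\section{Example: A Recursively Partitioned Matrix outside the Support}

We now show that some restriction on $Q_0$ is needed, even among matrices with a recursive partition structure. Take $n=4$, $k=2$, and $A=Q+E$, where $E$ has independent standard normal entries. Then $f_Q(A)$ is uniformly continuous in $Q$, and \eqref{eq:original} holds because
\[
\log f_Q(A)-\log f_{Q'}(A)=\tr\{A\T(Q-Q')\}\le2\sqrt2\,\|A\|_F .
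\]
In this model $K(Q)=\|Q-Q_0\|_F^2/2$. Let $Q_0$ have the orthonormal columns
\[
(1,1,0,0)\T/\sqrt2,\qquad(1,-1,2,-2)\T/\sqrt{10}.
\]
They follow the partition that first splits the rows into $\{1,2\}$ and $\{3,4\}$, and then into singletons.

Suppose that $Q=Q_X\in\mathcal M$, with $X=X(W,\vec a,\vec b)$, satisfies $\|Q-Q_0\|_F<0.1$. The first column of $Q$ has at most two values, which forces $q_{1,1}=q_{2,1}$ and $q_{3,1}=q_{4,1}$. Since $\vec x_2=L_{2,1}\vec q_1+L_{2,2}\vec q_2$, we obtain
\[
\frac{x_{1,2}-x_{2,2}}{L_{2,2}}=q_{1,2}-q_{2,2}\in(0.4,\,0.9),\qquad
\frac{x_{3,2}-x_{4,2}}{L_{2,2}}=q_{3,2}-q_{4,2}\in(1,\,1.5).
\]
This is impossible, as the entries of a two-valued vector cannot have two distinct positive differences. Therefore $K\ge1/200$ on $\mathcal M$, and $\Pi\{K<1/200\}=0$.

\section{Discussion}

The simplification lies in Theorem~\ref{thm:support}; the original proof of the partition structure takes three lines, and we do not claim to shorten it. For Theorem~\ref{thm:support}, one open set of values replaces the three nested balls, the joint density and the Gaussian integral. The normalizing constant never enters, because normalizing does not change which labels have positive probability.

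Since the prior is used only through (P1) and (P2), two extensions need no new argument: (i) the normal distribution may be replaced by any distribution of full support, and the Bernoulli weights by any positive weights, such as ones favoring spatially contiguous cells; (ii) each column may have $d>2$ values, as suggested by \citet{xu2020}, with $d^j$ in place of $2^j$ and with $\mathcal M$ defined accordingly.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem 1}
\begin{proof}
Write $Q=Q_X$. The $j$th column of $X=QL\T$ is $\vec x_j=\sum_{h\le j}L_{j,h}\vec q_h$. The $\vec q_h$ are orthonormal and $L_{j,j}>0$, so $L_{j,h}=\vec q_h\T\vec x_j$ and
\[
\vec q_j=\frac{\vec r_j}{\|\vec r_j\|},\qquad \vec r_j=\vec x_j-\sum_{h<j}(\vec q_h\T\vec x_j)\,\vec q_h\ne\vec 0 .
\]
By induction on $j$, the vector $\vec q_j$ is a continuous function of $X$ and a linear combination of $\vec x_1,\ldots,\vec x_j$. When $X=X(W,\vec a,\vec b)$, these $j$ columns are constant on each of the at most $2^j$ cells $V_{(j)l}$, and hence so is $\vec q_j$.
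\end{proof}

\subsection*{Proof of Theorem 2}
\begin{proof}
Let $\mathbb E_0$ denote expectation under $f_{Q_0}$. By \eqref{eq:envelope}, $m>0$ almost surely under $f_{Q_0}$, and
\[
K(Q)=\mathbb E_0\log(f_{Q_0}/m)-\mathbb E_0\log(f_Q/m),
\]
where the first term is a finite constant. The second integrand is non-negative and continuous in $Q$, so $K$ is upper semicontinuous by Fatou's lemma. Thus $U=\{K<\epsilon\}$ is open. As $Q_0\in U$, the set $U$ meets $\mathcal M$ whenever $Q_0$ is in the closure of $\mathcal M$.

If $U$ misses $\mathcal M$, then $\Pi(U)=0$. Otherwise, for some labels $W_1$, the set
\[
G=\{(\vec a,\vec b): X=X(W_1,\vec a,\vec b)\text{ has rank }k\text{ and }Q_X\in U\}
\]
is non-empty, and it is open by the continuity just proved. By (P1), the values fall in $G$ with positive probability. By (P2), the labels then equal $W_1$ with positive conditional probability. When both happen, $Q\in U$. Hence $\Pi(U)>0$.
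\end{proof}

\end{document}
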